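# Local Regression Distribution Estimators: Uniform Inference down to Bandwidth $\log(n)/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies uniform inference for the local regression distribution estimators of Cattaneo, Jansson and Ma, whose strong approximation has error $\log(n)/\sqrt{nh^2}$ and whose confidence bands require $nh^2/\log^5(n)\to\infty$. First, we reduce the error to $\log(n)/\sqrt{nh}$. The coupling holds simultaneously over evaluation points, bandwidths and contrasts, and does not require a density. Second, we show that Gaussian bands are valid when $nh/\log^3(n)\to\infty$, and that neither the coupling rate nor this threshold can be improved in general. Third, we go below the threshold with a smoothed bootstrap. For Lipschitz kernels and Hölder densities of any positive order, its coverage error, apart from smoothing bias, is a negative power of $n$ uniformly over $C\log(n)/n\le h\le 1/C$. At bandwidths of smaller order the estimator is not defined.

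## 1 Introduction

Confidence bands for densities and their derivatives are a standard tool in econometrics, and they are often needed up to the boundary of an unknown support. The local regression distribution estimators of Cattaneo, Jansson and Ma (2024, henceforth CJM) are designed for this purpose. They regress the empirical distribution function on a local basis, and include the density estimator of Cattaneo, Jansson and Ma (2020).

The main uniform results of CJM are their Theorems 3 and 4. Leaving smoothing bias aside, the first approximates the Studentized estimator by a Gaussian process with error $\log(n)/\sqrt{nh^2}$, where $h$ is the bandwidth. The second justifies confidence bands when $nh^2/\log^5(n)\to\infty$. Both need many more than $\sqrt n$ observations in each window. We show that a multiple of $\log(n)$ observations is enough.

Our first main result, in Section 3.2, is a strong approximation with error $\log(n)/\sqrt{nh}$. It holds in finite samples, on one event, for all well-conditioned windows and all contrasts. The distribution function only has to be continuous.

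Our second main result, in Sections 3.3 and 3.4, finds the limit of Gaussian inference. The CJM band is valid when $nh/\log^3(n)\to\infty$. When $nh/\log^3(n)\to0$, its coverage can tend to zero, even for uniform data. We also show that no Gaussian coupling improves on our rate when $h\le n^{-1/2-\gamma}$, $\gamma>0$.

Our third main result, in Section 4, passes this limit by resampling, an approach that CJM left open. We resample from an interpolated quantile function. For Lipschitz kernels, the resulting coverage bound does not deteriorate as the local sample size $nh$ falls to a multiple of $\log(n)$. Under the smoothness assumed by CJM, for example, the coverage error over a compact support is $O(n^{-2/5}\log^{3/2}n)$ plus bias. The proof rests on an anti-concentration inequality for the Studentized supremum itself, which remains valid where the Gaussian approximation fails.

The closest later work on these estimators is Cattaneo, Chandak, Jansson and Ma (2024), on conditional densities. With one covariate, their bounds have the same dependence on $nh^2$ and $\log^5(n)$ as those of CJM. General approximations for maxima of independent sums are given by Deng and Zhang (2020), Cattaneo, Masini and Underwood (2026), and Chernozhukov, Chetverikov, Kato and Koike (2026). These apply here only after linearization, and their errors depend on the local sample size. The effect of skewness on extremes of Student statistics is known (Shao, 1999; Fan, Hall and Yao, 2007), and Imai (2026) studies undercoverage caused by Studentization. Our lower bounds establish this effect for a statistic with random weights and a continuous index.

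Several of our techniques are borrowed. Like CJM, we couple the linear term by the Hungarian construction, following Rio (1994) and Giné, Koltchinskii and Sakhanenko (2004). Our use of Haar expansions also follows Rio. The passage from couplings to bands is that of Chernozhukov, Chetverikov and Kato (2014). The smoothed bootstrap goes back to Efron (1979). Hall (1993) and Neumann (1998) study bootstrap bands for kernel estimators, the latter by coupling samples directly. Calibration by uniform order statistics appears in Dümbgen and Walther (2008) and Franguridi (2022). Anti-concentration by deforming the sample is related to the methods of Davydov, Lifshits and Smorodina (1998) and Chatterjee (2019).

Section 2 defines the estimators. Section 3 develops the Gaussian theory and Section 4 the resampling theory. Section 5 concludes. All proofs are in the supplemental appendix.

## 2 Setup

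Let $x_1,\dots,x_n$ be a random sample from a distribution function $F$ with support $\mathcal X\subseteq\mathbb R$. Let $\hat F$ be the empirical distribution function and $\hat F_i=\hat F(x_i)$. Given a kernel $K$, a basis $R$ and an evaluation point $\mathsf x$, put $W_i=K((x_i-\mathsf x)/h)/h$ and $R_i=R(x_i-\mathsf x)$. The estimator and its estimated variance are
$$\hat\theta=\hat\Gamma^{-1}\frac1n\sum_iW_iR_i\hat F_i,\qquad \hat\Omega=\hat\Gamma^{-1}\Big(\frac1{n^2}\sum_i\hat\psi_i\hat\psi_i'\Big)\hat\Gamma^{-1},$$
where
$$\hat\Gamma=\frac1n\sum_iW_iR_iR_i',\qquad \hat\psi_i=\frac1n\sum_jW_jR_j\big(\mathbb 1(x_i\le x_j)-\hat F_j\big).$$
The target is a vector $\theta(\mathsf x)$, with approximation error
$$\varrho(h,\mathsf x)=\sup_{x\in\mathcal X,\ |x-\mathsf x|\le h}|F(x)-R(x-\mathsf x)'\theta(\mathsf x)|.$$
For $R(u)=(1,u,\dots,u^p/p!)'$, the target consists of $F$, the density $f$, and the first $p-1$ derivatives of $f$.

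An *index* is a triple $t=(\mathsf x,h,c)$ with $c\ne0$. Writing $a_i=c'\hat\Gamma^{-1}W_iR_i/n$, define the Studentized statistic and its bias-free version:
$$T(t)=\frac{c'(\hat\theta-\theta(\mathsf x))}{\sqrt{c'\hat\Omega c}},\qquad T^\circ(t)=\frac{\sum_ia_i(\hat F_i-F(x_i))}{\sqrt{c'\hat\Omega c}}.$$
We write $T(\mathsf x)$ when $h$ and $c$ are fixed. A supremum involving an undefined statistic is set to $+\infty$. Index sets and $\theta(\cdot)$ are Borel, Gaussian processes are separable, and $\mathbb P^*$ denotes probability given the data.

## 3 Uniform Distribution Theory

### 3.1 Assumptions

**Assumption 1.**

(i) $F$ is continuous.

(ii) $K$ is nonnegative, has bounded variation, and vanishes outside $[-1,1]$.

(iii) $R$ has bounded variation on $[-1,1]$ and its first component is $1$. For each $h>0$ there is a positive definite diagonal matrix $\Upsilon_h$ with $\Upsilon_hR(u)=R(u/h)$.

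Put $\phi=RK$ and $\Psi=RR'K$, and define
$$m(t)=F(\mathsf x+h)-F(\mathsf x-h),\qquad \Gamma(t)=\frac{\mathbb E[\Psi((x_i-\mathsf x)/h)]}{m(t)},\qquad \beta(t)=\sqrt{\frac n{m(t)}}\,\varrho(h,\mathsf x).$$
For $\kappa>0$, call $t$ *$\kappa$-regular* if $m(t)>0$ and the smallest eigenvalue of $\Gamma(t)$ is at least $\kappa$.

These conditions hold whenever the CJM bound on an interval $\mathcal I$ tends to zero. Their kernel is continuous on $[-1,1]$ and satisfies $\int|K(u+d)-K(u)|\,du=O(d)$, so it has bounded variation. Their basis is Lipschitz. If $\varrho(h,\mathsf x)\to0$ at a point with $F(\mathsf x)>0$, some component of $R$ is nonzero at the origin, and scaling and continuity force that component to be constant. Finally, their density and eigenvalue conditions give $m(t)\asymp h$ and $\kappa$-regularity, uniformly on $\mathcal I$.

Regularity also allows zeros and poles of the density, which CJM exclude. For example, if $F(x)=x^\nu$ on $[0,1]$ with $\nu>0$ and $\mathsf x=0$, then $\Gamma(t)$ is the same for all $h\le1$.

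### 3.2 Strong Approximation

The linear process of CJM is
$$\mathfrak T(t)=\frac1{\sqrt n}\sum_i\frac{H_t(x_i)-\mathbb E[H_t(x_i)]}{\sqrt{\mathbb V[H_t(x_i)]}},\qquad H_t(y)=\frac{c'\Upsilon_h\Gamma(t)^{-1}}{m(t)}\int_y^\infty\phi\Big(\frac{x-\mathsf x}h\Big)dF(x).$$

**Theorem 1 (Strong Approximation).** *Suppose Assumption 1 holds and $\kappa>0$. There is a constant $C$, depending only on $K$, $R$ and $\kappa$, for which the following holds for all $n\ge2$. On a possibly enlarged probability space there is a centered Gaussian process $\mathfrak B$ with the covariance of $\mathfrak T$ such that, with probability at least $1-Cn^{-2}$,*
$$|T(t)-T^\circ(t)|\le C\beta(t),\qquad |T^\circ(t)-\mathfrak T(t)|+|\mathfrak T(t)-\mathfrak B(t)|\le\frac{C\log n}{\sqrt{n\,m(t)}}$$
*for all $\kappa$-regular $t$ with $n\,m(t)\ge C\log n$.*

In the setting of CJM's Theorem 3, the condition $nh^2/\log(n)\to\infty$ therefore becomes $nh/\log(n)\to\infty$, and the total error becomes
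$$\sqrt{\frac nh}\,\sup_{\mathsf x\in\mathcal I}\varrho(h,\mathsf x)+\frac{\log n}{\sqrt{nh}}.$$
Because the inequalities are simultaneous, they can also be evaluated at data-driven bandwidths and contrasts.

The gain comes from an exact cancellation. Within a window, $\hat F-F$ is a constant of order $n^{-1/2}$ plus a much smaller increment. The regression passes the constant to the intercept without error. Approximating $\hat\Gamma$ and the U-statistic in $\hat\theta$ separately loses this cancellation.

### 3.3 Confidence Bands

For independent standard normal $\xi_i$, independent of the data, the feasible Gaussian process of CJM is
$$\hat{\mathfrak B}(t)=\frac{\sum_i\xi_i\,c'\hat\Gamma^{-1}\hat\psi_i}{n\sqrt{c'\hat\Omega c}}.$$

**Theorem 2 (Kolmogorov–Smirnov Distance).** *Suppose Assumption 1 holds. Let $\mathcal T$ be a nonrandom set of $\kappa$-regular indices, $m_*=\inf_{\mathcal T}m(t)$ and $\beta_*=\sup_{\mathcal T}\beta(t)$. There is a constant $C$, depending only on $K$, $R$ and $\kappa$, such that if $nm_*\ge C\log n$, then with probability at least $1-Cn^{-2}$,*
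$$\sup_y\Big|\mathbb P\Big[\sup_{\mathcal T}|T|\le y\Big]-\mathbb P^*\Big[\sup_{\mathcal T}|\hat{\mathfrak B}|\le y\Big]\Big|\le C\Bigg(\sqrt{\frac{\log^3n}{nm_*}}+\beta_*\sqrt{\log n}\Bigg).$$

Consider the band
$$c'\hat\theta(\mathsf x)\pm\mathfrak q\sqrt{c'\hat\Omega(\mathsf x)c},\qquad \mathsf x\in\mathcal I.\tag{1}$$
We call it the *Gaussian band* when $\mathfrak q$ is the conditional $1-\alpha$ quantile of $\sup_{\mathcal I}|\hat{\mathfrak B}|$. Theorem 2 justifies it under the bias condition of CJM and $nh/\log^3(n)\to\infty$. The power of the logarithm falls from five to three because we couple $\hat{\mathfrak B}$ with $\mathfrak B$ directly, instead of comparing their covariances entry by entry.

### 3.4 Lower Bounds

Both theorems are sharp for the usual density estimator, in a case with no smoothing bias.

**Theorem 3 (Limits of Gaussian Approximation).** *Let $F$ be uniform on $[0,1]$, and let $\mathcal I\subseteq[0,1]$ be a compact interval of positive length. Let $R(u)=(1,u)'$ or $(1,u,u^2/2)'$, and let $c$ select the density. Let $K$ be a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$. Suppose $nh/\log(n)\to\infty$.*

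1. *If $h\le n^{-1/2-\gamma}$ for some $\gamma>0$, there is $\epsilon>0$ such that, under any coupling of the sample with a centered Gaussian process $\mathfrak B$ having the covariance of $\mathfrak T$,*
$$\mathbb P\Big[\sup_{\mathcal I}|T-\mathfrak B|\ge\frac{\epsilon\log n}{\sqrt{nh}}\Big]\to1.$$
2. *If $nh/\log^3(n)\to0$, the coverage of the Gaussian band tends to zero for every $\alpha\in(0,1)$.*

## 4 Resampling-Based Distribution Theory

We now keep the band (1) and change only its critical value.

### 4.1 Assumptions

**Assumption 2.**

(i) $\mathcal X$ is an interval and $\mathcal I=[\mathsf a,\mathsf b]\subseteq\mathcal X$ with $\mathsf a<\mathsf b$. On a neighborhood of $\mathcal I$ relative to $\mathcal X$, $F$ has a density that is bounded away from zero and Hölder of some order $s>0$.

(ii) $K$ and $R$ are Lipschitz on $[-1,1]$, and $\int_{-1}^0\Psi$ and $\int_0^1\Psi$ are positive definite.

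(iii) The first component of $c$ is zero.

In part (i), order $s$ means that the derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s+1-\lceil s\rceil$. The region $\mathcal I$ may reach the boundary of the support. Part (ii) covers polynomial bases with the triangular, Epanechnikov or uniform kernel, since $K$ may jump at $\pm1$. Part (iii) covers the density and its derivatives. Constants in this section depend on $F$, $\mathcal I$, $K$, $R$ and the tuning constants below, but not on $n$ or $h$.

### 4.2 Anti-Concentration

A coupling gives a coverage bound only if the supremum is unlikely to fall in a short interval. Theorem 3 shows that we cannot take this property from $\mathfrak B$ at small bandwidths, so we prove it directly.

**Theorem 4 (Anti-Concentration).** *Suppose Assumptions 1 and 2 hold. There is a constant $C$ such that, for $C\log(n)/n\le h\le1/C$ and all $\epsilon\ge0$,*
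$$\sup_y\mathbb P\Big[y\le\sup_{\mathcal I}|T^\circ|\le y+\epsilon\Big]\le C\big(\epsilon\sqrt{\log n}+n^{-2}\big).$$

There is no remainder involving $nh$. The bound is therefore useful for polynomially small $\epsilon$ even when windows contain only $O(\log n)$ observations.

### 4.3 Confidence Bands

Fix an integer $q\ge s$ and $\gamma\in(0,1/2)$, and let $k=\lceil n^\gamma\rceil$. Let $\hat Q(u)=x_{(\lceil nu\rceil\vee1)}$ be the empirical quantile function.

1. Split $[0,1]$ into $k$ equal blocks. On each block, interpolate $\hat Q$ by a polynomial of degree at most $q$ at $q+1$ equally spaced nodes, endpoints included. Use the linear interpolant on any block where this polynomial is not strictly increasing. Call the result $\tilde Q$.
2. Draw independent uniform variables $U_i^*$ and set $x_i^*=\tilde Q(U_i^*)$, $i\le n$. Let $T^*$ be the statistic $T^\circ$ for this sample, with $U_i^*$ in place of $F(x_i)$.
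3. Put $\mathcal I^*=\tilde Q([\hat F(\mathsf a),\hat F(\mathsf b)])$. In (1), take $\mathfrak q$ to be the conditional $1-\alpha$ quantile of $\sup_{\mathcal I^*}|T^*|$.

Besides the bias $\beta_*=\sup_{\mathcal I}\beta$, three errors enter:
$$\eta_n=k^{-s}+\sqrt{\frac{k\log n}n},\qquad \chi_n=\frac{\log n+\log^2(nh)}{nh},\qquad \zeta_n=\min\Big\{h,\frac{\log^{3/2}n}{h\sqrt n}\Big\}.$$
They come from $\tilde Q$, from jumps of the kernel, and from the endpoints of $\mathcal I$. We set $\chi_n=0$ if $K(\pm1)=0$, and $\zeta_n=0$ if $\mathcal I=\mathcal X$.

**Theorem 5 (Bootstrap Confidence Bands).** *Suppose Assumptions 1 and 2 hold, and put*
$$\Delta_n=\eta_n\log n+\chi_n+\zeta_n+\beta_*\sqrt{\log n}.$$
*There is a constant $C$ with the following properties.*

1. *If $n\ge C$ and $C\log(n)/n\le h\le1/C$, then with probability at least $1-Cn^{-2}$,*
$$\sup_y\Big|\mathbb P\Big[\sup_{\mathcal I}|T|\le y\Big]-\mathbb P^*\Big[\sup_{\mathcal I^*}|T^*|\le y\Big]\Big|\le C\Delta_n.$$
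*Moreover, the coverage of the bootstrap band is within $C\Delta_n$ of $1-\alpha$.*
2. *If $h\le\log(n)/(Cn)$, then with probability tending to one, $\hat\theta(\mathsf x)$ is undefined at some $\mathsf x\in\mathcal I$.*

We always have $\zeta_n\le n^{-1/4}\log^{3/4}n$. Hence, for a continuous kernel, the part of $\Delta_n$ not due to bias is a negative power of $n$, uniformly in $h$. For the uniform kernel it vanishes as soon as $nh/\log(n)\to\infty$. Since $s$ can be replaced by $s\wedge1$, the choice $q=1$ is valid without knowledge of $s$.

A polynomial basis of order $p\ge s$ has $\beta_*=O(\sqrt{nh^{2s+1}})$. If also $s>1/2$, $\gamma=1/(2s+1)$, $K(\pm1)=0$ and $\mathcal I=\mathcal X$, the coverage error is
$$O\Big(n^{-s/(2s+1)}\log^{3/2}n+\sqrt{nh^{2s+1}\log n}\Big).$$
At every undersmoothing bandwidth, the first term is of smaller order than its counterpart in Theorem 2. When $s\le1/2$, the requirement $nh^{2s+1}\to0$ is incompatible with $nh^2\to\infty$. Theorems 2 and 5 still give valid bands in that case.

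## 5 Conclusion

Gaussian bands for local regression distribution estimators are valid when $nh/\log^3(n)\to\infty$, and can fail completely when this ratio tends to zero. Resampling extends valid inference to $nh$ of order $\log(n)$, the smallest order at which the estimator exists.

Some questions remain. We have not optimized the constant in $h\ge C\log(n)/n$, nor treated Gaussian bands at $nh\asymp\log^3(n)$. The coupling lower bound is proved only for $h\le n^{-1/2-\gamma}$. Our bands use nonrandom bandwidths and do not cover estimated weights.

---

## Supplemental Appendix: Proofs

### A.1 Setup and Preliminary Lemmas

Write $L=\log n$, and assume that $n$ is large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the quantities allowed in the theorem being proved.

Represent $x_i=Q(U_i)$, where $Q=F^{-1}$ and the $U_i$ are independent and uniform. Let $P$ be Lebesgue measure on $[0,1]$, $P_n$ the empirical measure of the $U_i$, and $\|\cdot\|$ the $L^2(P)$ norm. Given an index, rescale $c$ so that $b=\Upsilon_hc$ has unit length, and put
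$$z(u)=\frac{Q(u)-\mathsf x}h,\quad J=[F(\mathsf x-h),F(\mathsf x+h)],\quad m=|J|,\quad N=nm,\quad \delta=\sqrt{L/N}.$$
Since $z$ is increasing, $\phi(z)$ and $\Psi(z)$ have total variation $O(1)$. They vanish outside $J$. For a measure $\mu$, let
$$\Gamma_\mu=\frac1m\int\Psi(z)\,d\mu,\qquad H_\mu(u)=\frac1mb'\Gamma_\mu^{-1}\int_{[u,1]}\phi(z)\,d\mu .$$
The first column of $\Psi$ is $\phi$. Hence, *for every $\mu$*, $H_\mu$ equals the first component $b_0$ of $b$ to the left of $J$, and $0$ to the right of $J$.

Put $H=H_P$, $\hat H=H_{P_n}$ and $A=b'\Gamma_P^{-1}\phi(z)$, so that $H'=-A/m$. Let $\sigma$ be the standard deviation of $H$ under $P$, and $\hat\sigma$ that of $\hat H$ under $P_n$. With $z_i=z(U_i)$, substitution gives
$$a_i=b'\Big(\sum_j\Psi(z_j)\Big)^{-1}\phi(z_i),\qquad \hat H(u)=\sum_ia_i\mathbb 1(u\le U_i),\qquad c'\hat\Gamma^{-1}\hat\psi_i=\hat H(U_i)-P_n\hat H.\tag{A.1}$$
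Therefore $T^\circ=\sqrt n(P_n-P)\hat H/\hat\sigma$ and $\mathfrak T=\sqrt n(P_n-P)H/\sigma$.

We use two elementary inequalities. If $g$ vanishes outside $J$ and $\rho$ is a signed measure, then
$$\Big|\int g\,d\rho\Big|\le\mathrm{TV}(g)\sup_{I\subseteq J}|\rho(I)|,\tag{A.2}$$
where $I$ always denotes an interval. This follows by writing $g$ on $J$ as a difference of monotone functions and integrating over their level sets. Also, the Kolmogorov distance satisfies
$$d_K(X,Y)\le\mathbb P[|X-Y|>r]+\sup_y\mathbb P[y\le Y\le y+r].\tag{A.3}$$

Let $\mathcal E$ be the event that the $U_i$ are distinct and
$$|(P_n-P)(I)|\le C_0\sqrt{(|I|+L/n)L/n}\quad\text{for all }I.$$
Bernstein's inequality and a union bound over endpoints in $n^{-1}\mathbb Z$ give $\mathbb P[\mathcal E]\ge1-n^{-2}$ for an absolute constant $C_0$. On $\mathcal E$, if $N\ge L$, then
$$|(P_n-P)(I)|\lesssim\sqrt{(|I|+m)L/n}\quad\text{for all }I.\tag{A.4}$$

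**Lemma 1 (Linearization).** *Let $t$ be $\kappa$-regular. Then $|A|\lesssim1$ and $\sigma^2\gtrsim m$. For any distinct points satisfying (A.4), and $\delta$ below a sufficiently small constant:*

*(i) $|\Gamma_{P_n}^{-1}-\Gamma_P^{-1}|+\|\hat H-H\|_\infty\lesssim\delta$ and $\sum_i|a_i|\lesssim1$.*

*(ii) $|(P_n-P)(\hat H-H)|\lesssim m\delta^2$.*

*(iii) $|\hat\sigma/\sigma-1|\lesssim\delta$, $|\mathfrak T|\lesssim\sqrt L$ and $|T^\circ-\mathfrak T|\lesssim\delta\sqrt L$.*

*Proof.* Regularity gives $|A|\lesssim1$. So $H$ has total variation $O(1)$ and Lipschitz constant $O(1/m)$. By the definition of $A$,
$$b=\frac1m\int_{\{|z|\le1\}}R(z)A\,dP.\tag{A.5}$$
Applying (A.2) with $\rho=-dH$ shows that the oscillation of $H$ on $J$ is $\gtrsim1$. By the Lipschitz bound, $|H-PH|\gtrsim1$ on an interval of length $\gtrsim m$. Thus $\sigma^2\gtrsim m$.

(i) For $I\subseteq J$ we have $|(P_n-P)(I)|\lesssim m\delta$. Apply (A.2) to $\Psi(z)$ and to $\phi(z)\mathbb 1_{[u,1]}$. The last bound follows from $|a_i|\lesssim1/N$ and $P_n(J)\lesssim m$.

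(ii) For $u\in J$, write $(P_n-P)[0,u]=D_0+D(u)$, where $D(u)=(P_n-P)(J\cap[0,u])$. By Fubini's theorem,
$$(P_n-P)H_\mu=b_0D_0+\frac1mb'\Gamma_\mu^{-1}\int\phi(z)D\,d\mu.$$
The first term does not depend on $\mu$. Hence
$$(P_n-P)(\hat H-H)=\frac1mb'(\Gamma_{P_n}^{-1}-\Gamma_P^{-1})\int\phi(z)D\,dP+\frac1mb'\Gamma_{P_n}^{-1}\int\phi(z)D\,dD.\tag{A.6}$$
The jumps of $D$ have size $1/n$, so $2D\,dD=d(D^2)+n^{-1}dP_n$ on $J$. By (A.2),
$$\Big|\int\phi(z)D\,dD\Big|\lesssim\|D\|_\infty^2+m/n.\tag{A.7}$$
Since $\|D\|_\infty\lesssim m\delta$ and $1/n\le m\delta^2$, both terms of (A.6) are $O(m\delta^2)$.

(iii) The function $\bar H=H-PH$ takes constant values $y_\pm=O(1)$ on the two intervals $J_\pm$ outside $J$. Use (A.4) on $J_\pm$ and (A.2) on $J$ to get
$$|(P_n-P)\bar H|\lesssim\sqrt{L/n}\Big(\sum_\pm|y_\pm|\sqrt{|J_\pm|}+\sqrt m\Big)\lesssim\sigma\sqrt{L/n},$$
$$|(P_n-P)\bar H^2|\lesssim\delta\Big(\sum_\pm y_\pm^2|J_\pm|+m\Big)\lesssim\delta\sigma^2.$$
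The function $\hat H-H$ vanishes outside $J$, so its $L^2(P_n)$ norm is $O(\delta\sqrt m)=O(\delta\sigma)$. This proves the first two claims. The third follows from
$$T^\circ-\mathfrak T=\sqrt n(P_n-P)(\hat H-H)/\hat\sigma+(\sigma/\hat\sigma-1)\mathfrak T.\qquad\square$$

Now impose Assumption 2. Put $[u_0,u_1]=F(\mathcal I)$ and $\mathcal U_r=[u_0-r,u_1+r]\cap[0,1]$. Fix $r_0>0$ such that $Q'=1/f(Q)$ is positive and Hölder of order $s$ on $\mathcal U_{3r_0}$.

For $v\in\mathcal U_{r_0}$, write $S(v)=T^\circ(Q(v))$. For small $h$ we have $J=\{|z|\le1\}$, $m\asymp h$, and $z'\asymp1/h$ on $\mathcal U_{3r_0}$. Also $z(J)$ contains $[-1,0]$ or $[0,1]$, so these indices are regular with a common $\kappa$. Since $b_0=0$, we have $\sum_ia_i=0$ and $\sigma\asymp\sqrt h$.

For any vector $d\in\mathbb R^n$, let $\hat\sigma(d)$ be the $P_n$-standard deviation of $\sum_id_i\mathbb 1(\cdot\le U_i)$. This seminorm depends on the sample only through its ranks. Put
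$$S[d]=\sqrt n\sum_id_i(\hat F_i-U_i)/\hat\sigma(d),$$
so that $S(v)=S[a]$.

**Lemma 2 (Stability).** *Suppose Assumption 2 and the conditions of Lemma 1 hold. Let $\tilde z_1,\dots,\tilde z_n$ be such that, for each $i$, either $|\tilde z_i-z_i|\le\eta$, or both $|z_i|$ and $|\tilde z_i|$ exceed $1$. Let $n_0$ count the $i$ for which exactly one of $z_i,\tilde z_i$ lies in $[-1,1]$, with $n_0=0$ if $K(\pm1)=0$. Define $\tilde a$ from the $\tilde z_i$ by (A.1). If $\omega=\eta+n_0/(nh)$ is below a sufficiently small constant, then*
$$\hat\sigma(\tilde a-a)\lesssim\omega\sqrt h,\qquad |S[\tilde a]-S[a]|\lesssim\omega\sqrt L.$$

*Proof.* Only points in $I=\{|z|\le2\}$ matter. This interval has length $O(h)$ and contains $O(nh)$ points. The Lipschitz conditions give
$$\sum_i\big(|\phi(\tilde z_i)-\phi(z_i)|+|\Psi(\tilde z_i)-\Psi(z_i)|\big)\lesssim nh\omega.$$
The eigenvalues of $\sum_i\Psi(z_i)$ are $\asymp nh$, so $d=\tilde a-a$ satisfies $\sum_i|d_i|\lesssim\omega$.

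Since $\sum_id_i=0$, the function $\sum_id_i\mathbb 1(\cdot\le U_i)$ vanishes outside $I$. This gives the first claim. By (A.4), $\hat F_i-U_i$ varies by $O(\sqrt{hL/n})$ over $I$, so $\sqrt n|\sum_id_i(\hat F_i-U_i)|\lesssim\omega\sqrt{hL}$. The second claim follows because $\hat\sigma(a)\asymp\sqrt h$ and $|S[a]|\lesssim\sqrt L$. $\square$

The points counted by $n_0$ satisfy $\big||z_i|-1\big|\le\eta$, so they lie in two intervals of length $O(h\eta)$.

### A.2 Proof of Theorem 1

On $\mathcal E$, Lemma 1 applies to all the stated indices at once. It bounds $|T^\circ-\mathfrak T|$, and also gives
$$|T-T^\circ|\le\sqrt n\sum_i|a_i|\,\varrho(h,\mathsf x)/\hat\sigma\lesssim\beta(t).$$

Let $\alpha_n(u)=\sqrt n(P_n-P)[0,u]$. By Komlós, Major and Tusnády (1975), there is a Brownian bridge $B$ with $\|\alpha_n-B\|_\infty\lesssim L/\sqrt n$ with probability at least $1-n^{-2}$. Fubini's theorem gives $\mathfrak T=(m\sigma)^{-1}\int_JA\alpha_n\,dP$. Define $\mathfrak B=(m\sigma)^{-1}\int_JAB\,dP$. This process has the covariance of $\mathfrak T$, and
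$$|\mathfrak T-\mathfrak B|\lesssim L/(\sigma\sqrt n)\lesssim L/\sqrt N.\qquad\square$$

### A.3 Proof of Theorem 2

Fix a sample in $\mathcal E$, and let $\delta_*=\sqrt{L/(nm_*)}$. Put $g_t=(H-PH)/\sigma$ and $\hat g_t=(\hat H-P_n\hat H)/\hat\sigma$. The covariances of $\mathfrak B$ and $\hat{\mathfrak B}$ are $P(g_tg_{t'})$ and $P_n(\hat g_t\hat g_{t'})$. By Lemma 1, $\|\hat g_t-g_t\|_{L^2(P_n)}\lesssim\delta_*$.

*Step 1: Haar coefficients.* Let $\ell_0\in(m_*/2,m_*]$ be a power of $1/2$, and write $\mu(g|I)$ for the $\mu$-average of $g$ on $I$. For $\mu\in\{P,P_n\}$, let $V_\mu g$ be the sequence of coefficients
$$\sqrt{\mu(I)}\,\mu(g|I)\quad(|I|=\ell_0),\qquad \sqrt{\frac{\mu(I_1)\mu(I_2)}{\mu(I)}}\big(\mu(g|I_1)-\mu(g|I_2)\big)\quad(|I|\le\ell_0).$$
Here $I$ is dyadic with halves $I_1,I_2$, and a coefficient involving a null set is zero. By orthogonality of martingale differences, $V_\mu$ is an isometry from $L^2(\mu)$ into $\ell^2$.

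Take $g=g_t$. If $n|I|/L$ exceeds a large constant, then $\mathcal E$ and (A.2) give
$$\Big|\frac{P_n(I)}{|I|}-1\Big|\lesssim\sqrt{\frac L{n|I|}},\qquad |P_n(g|I)-P(g|I)|\lesssim\sqrt{\frac L{n|I|}}\int_I|g'|,$$
and likewise for $I_1,I_2$. So coefficients of the second kind differ by $O(\sqrt{L/n}\int_I|g'|)$. For smaller $I$, each of the two coefficients satisfies this bound by itself, because $\mu(I)\lesssim L/n$. Coefficients of the first kind differ by $O(\sqrt{L/n}\,\{|P(g|I)|+\int_I|g'|\})$.

Now $\sum_{|I|=\ell}(\int_I|g'|)^2\le\ell\|g'\|^2$, and $\|g'\|^2\lesssim1/(m\sigma^2)\lesssim\ell_0^{-2}$. Summing over levels,
$$|V_{P_n}g-V_Pg|^2\lesssim\frac Ln\Big(\frac{\|g\|^2}{\ell_0}+\ell_0\|g'\|^2\Big)\lesssim\delta_*^2.$$
Pair both $V_{P_n}\hat g_t$ and $V_Pg_t$ with one independent sequence of standard normals. This gives versions of $\hat{\mathfrak B}$ and $\mathfrak B$ whose difference is Gaussian with standard deviation $O(\delta_*)$.

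*Step 2: Suprema.* The translates and dilates of a function of bounded variation have $L^1(\mu)$ covering numbers at most $(C/\epsilon)^C$, for $\epsilon\le1$ and every probability measure $\mu$ (Nolan and Pollard, 1987, Lemma 22). Each $g_t$ and $\hat g_t$ has the form $y+w'\int_{[\cdot,1]}\phi(z)\,d\mu$, with $\mu=P$ or $P_n$ and $|y|+|w|\lesssim n^{3/2}$. So both classes have sup-norm covering numbers at most $(Cn/\epsilon)^C$.

Dudley's entropy bound and Gaussian concentration now give $\mathbb E\sup_{\mathcal T}|\mathfrak B|\lesssim\sqrt L$. They also give $\sup_{\mathcal T}|\hat{\mathfrak B}-\mathfrak B|\lesssim\delta_*\sqrt L$ with conditional probability at least $1-n^{-2}$.

A separable centered Gaussian process with unit variances satisfies
$$\sup_y\mathbb P\big[\,|\sup|\mathfrak B|-y|\le\epsilon\big]\le4\epsilon(1+\mathbb E\sup|\mathfrak B|)$$
(Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1). Apply (A.3) to the present coupling and to that of Theorem 1. The total is $O(\delta_*L+\beta_*\sqrt L)$. $\square$

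### A.4 Proof of Theorem 3

Here $T=T^\circ$ and $\delta\to0$. In both parts $h\le n^{-1/2}$, so $h\sqrt L\lesssim\delta$. For $\mathsf x$ in the middle half of $\mathcal I$, we have $m=2h$ and
$$H(u)=H^\star\Big(\frac{u-\mathsf x}h\Big),\qquad H^\star(y)=\frac{\int_y^\infty vK(v)\,dv}{\int v^2K(v)\,dv}\ge0.$$
In this proof put $g=H/\|H\|$, $g_\mu=H_\mu/\|H\|$ and $\vartheta=Pg^3/\sqrt n$. Then $\vartheta\asymp N^{-1/2}$.

For any finite set of points in $J$, let $\mu$ put mass $1/n$ on each point. Define
$$E=\Big\{\sup_{I\subseteq J}|(\mu-P)(I)|\le C_1m\delta\Big\},\qquad Y=-\frac{\sqrt n(\mu-P)g_\mu}{\sqrt{\mu g_\mu^2-(\mu g_\mu)^2}}\ \text{ on }E,$$
and $Y=-\infty$ off $E$. For the actual sample, $Y=-T$ on $E$.

*Step 1: Expansion under a tilt.* For $0\le\lambda\le2\sqrt L$, let $\mathbb P_\lambda$ make the points a Poisson process with intensity $n\nu$, where $d\nu=(1-\lambda g/\sqrt n)\,dP$. Note that $|\lambda g/\sqrt n|\lesssim\delta$. Put
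$$Z=-\sqrt n(\mu-\nu)g,\qquad \xi=\sqrt{n/m}\,\sup_{I\subseteq J}|(\mu-\nu)(I)|.$$
By (A.2), $|Z|\lesssim\xi$. The $L^2$ and exponential maximal inequalities for the compensated Poisson process give $\mathbb E_\lambda\xi^2\lesssim1$ and, for large $C_1$, $\mathbb P_\lambda[E]\ge1-n^{-2}$.

On $E$ we have $\xi\lesssim\sqrt L$, and the proof of Lemma 1(i) applies to $\mu$. We claim that on $E$,
$$\begin{aligned}
\sqrt n(\mu-\nu)g_\mu&=-Z+O(\delta(1+\xi)),\\
\sqrt n(\nu-P)g_\mu&=-\lambda\|g_\mu\|(1+O(\delta^2)),\\
\mu g_\mu^2-(\mu g_\mu)^2&=\|g_\mu\|^2-\lambda\vartheta+O(\delta^2+\xi/\sqrt N+h).
\end{aligned}$$
For the first line, repeat (A.6) and (A.7) with $D(u)=(\mu-\nu)(J\cap[0,u])$. There is one extra term, $m^{-1}b'\Gamma_\mu^{-1}\int\phi(z)D\,d(\nu-P)=O(\delta\|D\|_\infty)$. After scaling, the total error is $O(\delta\xi+(\xi^2+1)/\sqrt N)$.

For the second line, the left side is $-\lambda P(gg_\mu)$. The unit vectors $g$ and $g_\mu/\|g_\mu\|$ are $O(\delta)$ apart, so their inner product is $1+O(\delta^2)$.

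For the third line, $(\nu-P)g_\mu^2=-\lambda\vartheta+O(\delta^2)$, $(\mu-\nu)g_\mu^2=O(\xi/\sqrt N)$ by (A.2), and $(\mu g_\mu)^2=O(h)$.

Put $r=\delta(1+\xi+\delta\sqrt L)$. The three lines give
$$Y=\lambda+Z+\tfrac12\vartheta\lambda^2+O(r)\quad\text{on }E.\tag{A.8}$$
In particular, $|Y|\lesssim\sqrt L$ on $E$.

The log likelihood ratio of $\mathbb P_\lambda$ to $\mathbb P_0$ is $\mathcal L=n\mu\log(1-\lambda g/\sqrt n)+\lambda\sqrt nPg$. Split $\mu=\nu+(\mu-\nu)$. Use $(1-y)\log(1-y)+y=y^2/2+y^3/6+O(y^4)$ for the first part and (A.2) for the second. This yields
$$\mathcal L=\tfrac12\lambda^2+\tfrac16\vartheta\lambda^3+\lambda Z+O(r\sqrt L).\tag{A.9}$$

*Step 2: Fixed sample size.* Consider one window, or two disjoint windows, of total length $p$ and containing $j$ points. The law of the sample points in these windows has density
$$\frac{\mathbb P[\mathrm{Poisson}(n-np)=n-j]}{\mathbb P[\mathrm{Poisson}(n)=n]}$$
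relative to the Poisson law of intensity $n$. When $E$ holds in each window, $|j-np|\lesssim\sqrt{NL}$. Stirling's formula then shows that this density is $1+O(hL)$.

*Step 3: Part 1.* Take $\lambda=\gamma_1\sqrt L$ for a small constant $\gamma_1>0$. We have $\mathbb E_0e^{\lambda Y}=\mathbb E_\lambda[e^{\lambda Y-\mathcal L};E]$ and $\sqrt L\,\mathbb E_\lambda r=o(\vartheta\lambda^3)$. Jensen's inequality given $E$, with (A.8) and (A.9), gives
$$\log\mathbb E_0e^{\lambda Y}\ge\tfrac12\lambda^2+(\tfrac13-o(1))\vartheta\lambda^3.$$

Take $k_1\asymp1/h$ disjoint windows with centers $\mathsf x_j$ and statistics $Y_j$. We have $e^{\lambda Y_j}\le n^{C\gamma_1}$, with $C$ independent of $\gamma_1$. Step 2 and Chebyshev's inequality give
$$\frac1{k_1}\sum_je^{\lambda Y_j}=\big(1+O_{\mathbb P}(n^{C\gamma_1}\sqrt h)\big)\mathbb E_0e^{\lambda Y}.$$
The $\mathfrak B(\mathsf x_j)$ are standard normal with covariances $-(PH)^2/\sigma^2\le0$. Hence, similarly,
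$$\frac1{k_1}\sum_je^{-\lambda\mathfrak B(\mathsf x_j)}=\big(1+O_{\mathbb P}(n^{C\gamma_1}\sqrt h)\big)e^{\lambda^2/2}.$$
Both relative errors are $o_{\mathbb P}(N^{-1/2})$ if $C\gamma_1<\gamma$. Under any coupling, the ratio of the two averages is at most $\exp(\lambda\sup_{\mathcal I}|T-\mathfrak B|)$. So, with probability tending to one,
$$\sup_{\mathcal I}|T-\mathfrak B|\ge\vartheta\lambda^2/4\asymp L/\sqrt{nh}.$$

*Step 4: A tail bound.* Now let $\Lambda=\delta L$. In part 2, $\Lambda\to\infty$ and $\Lambda=o(L)$. For $y\in[\sqrt L,2\sqrt L]$, choose $\lambda>0$ with $\lambda+\vartheta\lambda^2/3=y$.

The Berry–Esseen bound for Poisson sums approximates the law of $Z$ by $\mathcal N(0,\nu g^2)$ with error $O(N^{-1/2})=o(L^{-1/2})$. Also $\mathbb P_\lambda[\xi>L^{1/3}]\lesssim L^{-2/3}$. Thus the event $E\cap\{0\le Z\le1/\lambda,\ \xi\le L^{1/3}\}$ has $\mathbb P_\lambda$-probability $\gtrsim L^{-1/2}$. On it, (A.8) and (A.9) give
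$$Y>y,\qquad \mathcal L\le y^2/2-(\tfrac16-o(1))\vartheta\lambda^3+1.$$
Consequently, for a constant $\epsilon_1>0$,
$$\pi:=\mathbb P_0[Y>y]\gtrsim L^{-1/2}\exp(-y^2/2+2\epsilon_1\Lambda).\tag{A.10}$$

*Step 5: Part 2.* Define $y$ by $y^2/2=\log(1/h)+\epsilon_1\Lambda$, so that $y\sim\sqrt{2L}$. Take a grid of spacing $C_2h\sqrt\delta$ in the middle half of $\mathcal I$, with $k_2$ points, where $C_2$ is a large constant. By (A.10),
$$k_2\pi\gtrsim e^{\epsilon_1\Lambda}/(C_2\sqrt\Lambda)\to\infty.$$
By Step 2, each event $\{Y_j>y\}$ has probability $(1+o(1))\pi$. Two such events with disjoint windows have joint probability $(1+o(1))\pi^2$.

For $|w|\le2$, Plancherel's identity gives $\int(H^\star(\cdot+w)-H^\star)^2\gtrsim w^2$. So if two grid points $j$ steps apart have overlapping windows, the average of $\mathfrak B$ at these points has variance at most $1-\epsilon_2C_2^2j^2\delta$, for a constant $\epsilon_2>0$. By Theorem 1, the probability that $Y>y$ at both points is at most
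$$CL^{-1/2}\exp\big(-y^2/2+C\Lambda-\epsilon_2C_2^2j^2\Lambda/2\big)+Cn^{-2}.$$
There are $O(\sqrt L)$ such $j\ge1$, and for large $C_2$ these probabilities sum to $o(\pi)$. Chebyshev's inequality for the number of exceedances gives $\mathbb P[\sup_{\mathcal I}|T|>y]\to1$.

It remains to bound the critical value. For a curve of length $\ell$ on the unit sphere of $\mathbb R^n$, the supremum of its absolute inner product with a standard normal vector exceeds $y$ with probability at most $(1+\ell)e^{-y^2/2}$ (Naiman, 1986). On $\mathcal E$, Lemma 2 with $n_0=0$ shows that $\mathsf x\mapsto\hat g_{\mathsf x}$ is a curve of length $O(1/h)$ on the unit sphere of $L^2(P_n)$. Hence
$$\mathbb P^*\Big[\sup_{\mathcal I}|\hat{\mathfrak B}|>y\Big]\lesssim e^{-\epsilon_1\Lambda}\to0.$$
So $\mathfrak q\le y<\sup_{\mathcal I}|T|$ with probability tending to one. $\square$

### A.5 Proof of Theorem 4

We prove the bound for $\sup_{v\in\mathcal V}|S(v)|$, uniformly over nonempty intervals $\mathcal V\subseteq\mathcal U_{r_0}$.

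*Step 1: Separated groups of windows.* By (A.5), $\sup_J|A|\gtrsim1$. Also, $A$ is Lipschitz on $J$ with constant $O(1/h)$. Partition $[0,1]$ into equal cells $I_j$ of length $\ell\asymp h$, with $\ell/h$ small enough. Then each $v$ has a cell $I_{j(v)}\subseteq J$ and a sign $\varsigma(v)$ such that $\varsigma(v)A\gtrsim1$ on that cell. Under (A.4), with $nh/L$ large, Lemma 1(i) gives
$$\varsigma(v)a_i\gtrsim1/(nh)\quad\text{whenever }U_i\in I_{j(v)}.\tag{A.11}$$

Fix an integer $k_0=O(1)$ such that $(k_0-1)\ell$ exceeds every window length. Classify the $v$ by $\varsigma(v)$ and by $j(v)$ modulo $k_0$, and treat $S$ and $-S$ separately. This writes $\sup_{\mathcal V}|S|$ as the largest of at most $4k_0$ variables. It suffices to prove the bound for one of them:
$$M=\max_jM_j,\qquad M_j=\sup\{\varsigma'S(v):v\in\mathcal V,\ j(v)=j,\ \varsigma(v)=\varsigma\}.$$
Here the signs $\varsigma,\varsigma'$ are fixed and $j$ runs through one residue class. No window contributing to $M_j$ meets $I_{j'}$ for another $j'$ in this class. Let $j^*$ be the smallest maximizing $j$.

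*Step 2: A deformation.* Fix $j$. For $u\in I_j$, let $w(u)$ be the distance from $u$ to the endpoints of $I_j$, and put $w=0$ elsewhere. Define
$$\Phi_\tau(u)=u+\varsigma\varsigma'\tau\,w(u)/\sqrt{nh},\qquad 0\le\tau\le L^{-1/2}.$$
This is an increasing bijection of $[0,1]$. Applied to each coordinate of $U=(U_1,\dots,U_n)$, it preserves all ranks, and it preserves $M_{j'}$ for $j'\ne j$.

Call $U$ *good* if $\Phi_\tau U\in\mathcal E$ for some $\tau$. Points move by only $O(\sqrt{h/n})$. So for good $U$, every $\Phi_\tau U$ satisfies (A.4), including $U$ itself.

Let $U$ be good, let $v$ contribute to $M_j$, and let $\tau<\tau'$. Write $S_\tau$ for $S(v)$ at $\Phi_\tau U$, and $\tilde a$ for the weights at $\Phi_{\tau'}U$. No point enters or leaves $J$, so Lemma 2 applies with $n_0=0$ and $\eta\lesssim(\tau'-\tau)/\sqrt{nh}$. Changing first the weights and then the positions gives
$$\frac{\varsigma'(S_{\tau'}-S_\tau)}{\tau'-\tau}=O\Bigg(\sqrt{\frac L{nh}}\Bigg)-\frac{\sum_i\varsigma\tilde a_iw(U_i)}{\sqrt h\,\hat\sigma(\tilde a)}.$$
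The middle half of $I_j$ contains $\gtrsim nh$ points, so by (A.11) the last numerator is $\gtrsim h$. The denominator is $O(h)$. For large $nh/L$ there is thus a constant $\epsilon_0>0$ with
$$M_j(\Phi_{\tau'}U)\le M_j(\Phi_\tau U)-\epsilon_0(\tau'-\tau).\tag{A.12}$$

If $n_1,n_2$ count the points in the two halves of $I_j$, the Jacobian of $U\mapsto\Phi_\tau U$ is at most $\exp(\tau|n_1-n_2|/\sqrt{nh})$. For good $U$ we have $|n_1-n_2|\lesssim\sqrt{nhL}$, so the Jacobian is $O(1)$.

*Step 3: Change of variables.* Let $\mathcal A_j=\mathcal E\cap\{j^*=j,\ y\le M\le y+\epsilon\}$. Changing variables and averaging over $\tau$,
$$\mathbb P[\mathcal A_j]\lesssim\sqrt L\ \mathbb E\int_0^{L^{-1/2}}\mathbb 1(\Phi_\tau U\in\mathcal A_j)\,d\tau.$$
By (A.12), the inner integral is at most $\epsilon/\epsilon_0$. It vanishes unless $j^*(U)=j$, because undoing the deformation raises $M_j$ and leaves the other $M_{j'}$ fixed. Therefore
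$$\mathbb P[\mathcal A_j]\lesssim\epsilon\sqrt L\ \mathbb P[j^*=j].$$
Sum over $j$ and add $\mathbb P[\mathcal E^c]$. $\square$

### A.6 Proof of Theorem 5

Put $\epsilon_n=\sqrt{L/n}$. Since $\gamma<1/2$, we have $\epsilon_n\lesssim1/k$ and $\epsilon_n^{s\wedge1}\lesssim\eta_n$. Let
$$r_n=\sqrt L\,(\eta_n+\chi_n/L),\qquad M[v_0,v_1]=\sup_{v_0\le v\le v_1}|S(v)|.$$

*Step 1: On $\mathcal E$, $|\tilde Q'-Q'|\lesssim\eta_n$ almost everywhere on $\mathcal U_{2r_0}$.* Write $\hat Q(u)=Q(u+e(u))$, where $u+e(u)=U_{(\lceil nu\rceil\vee1)}$. Then
$$e(u)=-(P_n-P)[0,u+e(u)]+O(1/n).$$
On $\mathcal E$ this gives $|e|\lesssim\epsilon_n$. It then gives $|e(u)-e(v)|\lesssim\sqrt{L/(nk)}$ for $u,v$ in one block.

Take a block meeting $\mathcal U_{2r_0}$, and for this calculation extend $Q$ affinely outside $\mathcal U_{3r_0}$. The increment of $\hat Q-Q$ from $v$ to $u$ equals
$$Q(u+e(u))-Q(u+e(v))+\int_v^u\{Q'(y+e(v))-Q'(y)\}\,dy.$$
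This is $O(\sqrt{L/(nk)}+\epsilon_n^{s\wedge1}/k)=O(\eta_n/k)$.

The interpolant of any function has derivative bounded by $O(k)$ times the function's oscillation on the block. So the interpolant of $\hat Q-Q$ has derivative $O(\eta_n)$. Interpolation reproduces the Taylor polynomial of $Q$ of degree $\lceil s\rceil\le q$, so the interpolant of $Q$ has derivative $Q'+O(k^{-s})$. The sum of these two interpolants is therefore strictly increasing, and it equals $\tilde Q$ on the block. The claim follows.

*Step 2: Jumps of the kernel.* Suppose $\chi_n\ne0$. With probability $1-O(n^{-2})$, every interval of length $h\eta_n$ contains
$$O\big(nh\eta_n+1+\log^2(nh)/L\big)$$
points. Indeed, $\eta_n$ is at most a negative power of $n$. If $nh>\eta_n^{-1/2}$, then $\log(nh)\gtrsim L$ and the claim follows from $\mathcal E$. Otherwise, a given such interval contains at least $j$ points with probability at most $(nh\eta_n)^j\le\eta_n^{j/2}$. A large constant $j$ and a union bound over $O(n^2)$ covering intervals prove the claim.

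Thus, for either type of kernel, outside one event of probability $O(n^{-2})$, every application of Lemma 2 with $\eta\lesssim\eta_n$ changes the statistic by $O(r_n)$.

*Step 3: Coupling the bootstrap.* Fix a data set in $\mathcal E$. This fixes $\tilde Q$, $\hat u_0=\hat F(\mathsf a)$ and $\hat u_1=\hat F(\mathsf b)$. In this step and the next, $U$ denotes a fresh uniform sample. Use it both for $S$ and for the bootstrap.

Then $T^*(\tilde Q(v))=S[\tilde a]$ with $\tilde z_i=(\tilde Q(U_i)-\tilde Q(v))/h$. Take $C_3$ large. If $|U_i-v|\le C_3h$, Step 1 gives $|\tilde z_i-z_i|\lesssim\eta_n$. Otherwise $|z_i|$ and $|\tilde z_i|$ both exceed $1$, by monotonicity. Step 2, (A.3) and the version of Theorem 4 proved in A.5 give
$$d_K\Big(\sup_{\mathcal I^*}|T^*|,\ M[\hat u_0,\hat u_1]\Big)\lesssim r_n\sqrt L.\tag{A.13}$$

*Step 4: The endpoints.* We show that
$$d_K\big(M[\hat u_0,\hat u_1],\ M[u_0,u_1]\big)\lesssim r_n\sqrt L+\zeta_n.\tag{A.14}$$
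An endpoint with $u_0=0$ or $u_1=1$ is estimated exactly, almost surely. Any other endpoint moves by $O(\epsilon_n)$. By symmetry it suffices to compare $M[v_0,v_1]$ with $M[v_0,v_1+\epsilon]$, where $u_1<1$, $|v_0-u_0|+|v_1-u_1|\lesssim\epsilon_n$ and $0<\epsilon\lesssim\epsilon_n$.

First suppose $h>n^{-1/4}L^{3/4}$. On $\mathcal E$, moving $v$ by at most $\epsilon$ is covered by Lemma 2 with $\eta\lesssim\epsilon_n/h$ and $n_0\lesssim n\epsilon_n$. The two suprema then differ by $O(\sqrt L\,\epsilon_n/h)$. By (A.3) and Theorem 4, their Kolmogorov distance is $O(L\epsilon_n/h)=O(\zeta_n)$.

Otherwise $\zeta_n=h$. Draw $\tau$ uniformly from $[v_0,v_1]$, independently of $U$. Remove $(\tau,\tau+\epsilon]$ from $[0,1]$, close the gap by shifting $(\tau+\epsilon,1]$ to the left, and put the removed piece at the right end. This map preserves Lebesgue measure. So the transformed sample $U^\dagger$ is uniform, and is also independent of $\tau$. Let $S^\dagger$ be its process.

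Because the weights sum to zero, the statistic is unchanged when the positions and ranks of all weighted points shift by common amounts and the weights are held fixed. Hence $S^\dagger(v)=S(v)$ for $v<\tau-C_3h$.

For $\tau+C_3h<v\le v_1$, the same fact gives $S^\dagger(v)=S[\tilde a]$ with $\tilde z_i=(Q(U_i^\dagger)-Q(v))/h$. Compare these values with the $z_i$ for $S(v+\epsilon)$. If $|U_i-v-\epsilon|\le C_3h$, then $U_i^\dagger=U_i-\epsilon$, and the Hölder condition gives $|\tilde z_i-z_i|\lesssim\epsilon^{s\wedge1}\lesssim\eta_n$. Otherwise both exceed $1$ in absolute value. By Step 2, outside an event of probability $O(n^{-2})$,
$$|S^\dagger(v)-S(v+\epsilon)|\lesssim r_n\quad\text{for all such }v.$$

Given $U$, take a point where $|S|$ is within $r_n$ of its supremum over $[v_0,v_1+\epsilon]$. By independence, this point lies within $C_3h+\epsilon$ of $\tau$ with probability $O(h+\epsilon)$. The same holds for $U^\dagger$ on $[v_0,v_1]$. Outside these events the two suprema differ by $O(r_n)$. Now (A.3) and Theorem 4 give (A.14).

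*Step 5: Part 1.* Theorems 1 and 4 give
$$d_K\Big(\sup_{\mathcal I}|T|,\ M[u_0,u_1]\Big)\lesssim\beta_*\sqrt L+n^{-2}.$$
Add (A.13) and (A.14), noting that $r_n\sqrt L=\eta_nL+\chi_n$. This proves the distributional bound.

Consequently, on $\mathcal E$, the bootstrap critical value lies between the nonrandom quantiles of $\sup_{\mathcal I}|T|$ at levels $1-\alpha\pm C\Delta_n$. By the last display and Theorem 4, the atoms of $\sup_{\mathcal I}|T|$ have mass $O(\Delta_n)$. The coverage bound follows.

*Step 6: Part 2.* Take $\asymp n/L$ disjoint subintervals of $\mathcal I$, each of probability $L/(2n)$. Since $f$ is bounded on $\mathcal I$, each contains a whole window when $C$ is large. Each is empty with probability $(1+o(1))n^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, some subinterval is empty with probability tending to one. At its center, $\hat\Gamma=0$. $\square$
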